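# Probe Once, Then Split: Exact Age of Information Limits in Large Energy-Harvesting Random Access Networks with Lightly Loaded Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest Age of Information (AoI) that $n$ energy-harvesting nodes can attain on a collision channel with idle/success/collision feedback, as $n\to\infty$. Each round has $k$ probing mini-slots and one data slot. A probe costs one energy unit, a packet costs $M\ge7$ units, and each node harvests $\xi$ units per round into an unlimited battery. We optimize over all uncoordinated protocols, in which any given node joins a long frame with small probability but may then react to the feedback arbitrarily. For every energy load $r=n\xi/(M+1)<1$, we determine the limit of the minimum AoI divided by $n$, provided that $k\ge\max\{33r,\,6Mr^2/(1-r)\}$. In an optimal protocol, a contender probes at most once, probe collisions are resolved by splitting in the data slots, and the remaining data slots are opened to nodes that have not probed. Strict reservation is strictly worse in this range. For every $k\ge1$, we also find the exact load at which probing starts to help. The main step is to prove that interval splitting minimizes energy among all protocols for the Poisson collision channel in light traffic, including all throughputs up to $1/18$.

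## I. Introduction

A collision costs an energy-harvesting (EH) node both a slot and energy that took a long time to collect. Short probes can prevent data collisions, but they also consume energy. A network that aims for a low AoI must therefore decide when to probe and what to do when a probe fails.

Li, Zhao and Yang [1] compared three responses to a failed probe. Their schemes open the data slot to all charged nodes (AUC), to the nodes that probed (RUC), or to nobody (SAFC). They found that AUC performs best, which calls strict collision avoidance into question. Other work optimizes slotted ALOHA under EH [2], [3], or adds age thresholds and mini-slots without an energy constraint [4]–[6]. These results leave open the best AoI over all random access protocols with probing. Protocols that let nodes keep individual slots can converge to a fixed schedule [7]; our subject is access that remains random.

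The obstacle is classical, because a protocol with memory can exploit its past collisions. The splitting algorithm of Gallager and of Tsybakov and Mikhailov does so on the Poisson collision channel (see [8]), and Mosely and Humblet optimized it by dynamic programming [9]. However, a general protocol may combine parts of several collided groups in one slot, and splitting is known to fall slightly short of maximum throughput [10]. Published converses [11]–[13] leave the capacity between about $0.487$ and $0.568$. The energy use of particular splitting algorithms is analyzed in [14], [15]. Molle [11] found the exact capacity for dense Bernoulli arrivals, but we know of no earlier exact throughput–energy optimum over all protocols in the Poisson model with this feedback.

Our contributions are as follows.

- We prove that splitting is exactly energy-optimal on the Poisson channel for throughputs up to $1/18$ (Theorem 2). We use a genie, following Molle [11] and Cruz and Hajek [12]. The new step is a curvature argument showing that, when energy is expensive, the genie gives away nothing of value.
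- We find the minimum AoI of large uncoordinated EH networks for $M\ge7$ and every $r<1$, when $k\ge\max\{33r,6Mr^2/(1-r)\}$ (Theorem 1). The light-traffic analysis suffices because cheap probes keep the optimal contention light, even when most data slots carry a packet.
- For $M\ge7$ and every $k\ge1$, we obtain a lower bound at all loads and the exact threshold for probing to help. In the range of Theorem 1, we prove that strict reservation is suboptimal.

The exact optimum remains open for few probes at high load. Under the coarser feedback of [1], only our lower bounds apply.

## II. System Model

### A. Network Configuration

There are $n$ nodes and one access point. Each round consists of $k$ probing mini-slots followed by one data slot. After every slot of either kind, the access point announces whether zero, one, or several nodes transmitted. A data slot with one transmitter delivers a freshly generated update. Listening is free.

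In each round, each node independently harvests one energy unit with probability $\xi$. Batteries are unlimited and initially empty. A probe costs one unit and a data transmission costs $M$ units. This is the model of [1], with $k$ mini-slots and richer feedback.

We measure energy in multiples of $M$ units and write
$$c=\frac1M,\qquad \rho=\frac{n\xi}{M},\qquad r=\frac{\rho}{1+c}.$$
Thus a probe costs $c$, a packet costs $1$, and the network harvests $\rho$ per round. The parameters $\rho,M,k$ stay fixed as $n\to\infty$.

### B. Transmission Protocols

Group the rounds into frames of $L$ rounds. A *plan* specifies, for each slot of a frame, whether to transmit, as a function of the earlier feedback in that frame.

A protocol is *$(L,\varepsilon)$-uncoordinated* if no node overdraws its battery and, conditionally on everything before a frame:

1. the nodes draw their plans independently;
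2. each node draws a plan other than "never transmit" with probability at most $\varepsilon$.

A node's energy arrivals during the frame count as part of its private randomness. The distribution of its plan may depend on its identity, on common randomness, and on all past ages, batteries and feedback.

The schemes of [1], with probing probability $q$ and fallback probability $\eta$, belong to this class when $L(q+\eta)\le\varepsilon$. So do those of [4], [5] with small access probabilities. Once nodes have joined a frame, they may run any collision resolution algorithm.

### C. Performance Metric

Let $\Delta_j(t)$ be the age, in rounds, of the latest delivered update of node $j$. Define
$$\bar\Delta=\limsup_{T\to\infty}\frac1{nT}\sum_{j=1}^n\sum_{t=1}^T\mathbb E\,\Delta_j(t),\qquad
\Delta_k^*(\rho)=\lim_{L\to\infty}\lim_{\varepsilon\to0}\lim_{n\to\infty}\ \inf\frac{\bar\Delta}{n},$$
where the infimum is over $(L,\varepsilon)$-uncoordinated protocols. Lemma 1 shows that upper and lower limits give the same value.

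## III. Analysis

### A. Unified Analysis

In a *Poisson frame*, the numbers of contenders using the different plans are independent Poisson variables. Equivalently, contenders are the points of a unit-rate Poisson process, and each slot enables a set determined by the past feedback. The *mass* of a set is its measure.

Let $S_k(\rho)$ be the supremum of the mean number of distinct contenders delivered per round. The supremum is over all $L$ and all mixtures of Poisson frames with mean energy at most $\rho$ per round. By time sharing, $S_k$ is nondecreasing, concave and continuous on $(0,\infty)$.

The first lemma adapts the link between age and throughput in [6].

**Lemma 1.** *For all $M\ge1$, $k\ge0$ and $\rho>0$, we have $\Delta_k^*(\rho)=1/(2S_k(\rho))$.*

*Proof:* See Appendix A.

To evaluate $S_k$, we charge for energy, charge $\tau$ per data slot, and pay $R$ per delivery, where
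$$0<\nu\le0.15,\qquad 0.23\nu^2\le\tau\le0.3\nu^2,\qquad R=1+\nu+\tau. \tag{1}$$
A contender known to be alone is then worth $\nu$. Note that $R\le1.157$.

Put $x_0=1/5$ and $F_s(x)=\sum_{j\ge s}x^j/j!$, with $F_s(x)=e^x$ for $s\le0$. For $s\in\{1,2\}$, an *$s$-cell* is a set of mass $x\le x_0$ whose Poisson population is conditioned to have at least $s$ points.

A *splitting rule* either stops or enables a part of mass $y$ of the current cell in a data slot. It then continues as follows.

| Outcome | From a 2-cell | From a 1-cell |
|---|---|---|
| Idle | 2-cell of mass $x-y$ | 1-cell of mass $x-y$ |
| Success | 1-cell of mass $x-y$ | finished |
| Collision | 2-cell of mass $y$ | 2-cell of mass $y$ |

Let $a(x)$ and $b(x)$ be the suprema of the mean net reward of finite-horizon rules on a 1-cell and a 2-cell. Put $A=F_1a$ and $B=F_2b$. The dynamic program, an energy-priced version of that in [9], is
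$$A(x)=\max_{0\le y\le x}\Big[A(x-y)+e^{x-y}\big(Ry+B(y)\big)-ye^x-\tau F_1(x)\Big]^+, \tag{2}$$
$$B(x)=\max_{0\le y\le x}\Big[B(x-y)+y\big(RF_1(x-y)+A(x-y)\big)+e^{x-y}B(y)-yF_1(x)-\tau F_2(x)\Big]^+. \tag{3}$$

**Lemma 2.** *Under (1), the functions $a,b$ are continuous, and iterating (2)–(3) from zero converges to $A,B$. Moreover,*
$$\nu(1-0.81\sqrt x)\le a(x)\le\nu,\qquad \nu(1.08-0.81\sqrt x)\le b(x)\le1.34\nu. \tag{4}$$
*For each $\nu$, exactly one $\tau=\tau(\nu)$ in the range (1) satisfies*
$$\tau=\max_{0\le y\le x_0}\big[e^{-y}(Ry+B(y))-y\big]. \tag{5}$$
*This solution is continuous and nondecreasing in $\nu$.*

*Proof:* See Appendix B.

From now on $\tau=\tau(\nu)$. The corresponding value of a mini-slot is
$$\theta(\nu)=\max_{0\le y\le x_0}\big[e^{-y}(\nu y+B(y))-cy\big]. \tag{6}$$

To handle arbitrary protocols, we introduce a genie. It divides the space into a fully known part, finitely many cells, and a *fresh* part that is still unconditioned Poisson. Points of the known part are *identified*. Initially everything is fresh.

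An enabled set then consists of *components*: a part of each cell, a fresh set, and some identified contenders. For each component, the genie reveals whether it holds zero, one, or at least two points. It also identifies the point when there is exactly one.

The cells change as in the table, with "success" meaning one point in that component. A fresh component with at least two points becomes a 2-cell. Any remainder of a cell that is no longer conditioned becomes fresh.

There is one exception, for a fresh component of mass $y>x_0$. If its first portion of mass $x_0$ holds at least two points, that portion becomes a 2-cell. Otherwise the genie identifies points from left to right until it has found two or exhausted the component. In both cases the rest stays fresh.

By the independence and strong Markov properties of the Poisson process, the cells and the fresh part remain conditionally independent with their stated laws. The genie's information also determines the channel feedback.

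Define the potential
$$\Phi=\nu\cdot\#\{\text{identified, undelivered contenders}\}+\sum_{\text{1-cells}}a(x)+\sum_{\text{2-cells}}b(x).$$
For a component, let $z,u,w$ be the probabilities of zero, one, and at least two points, and let $m$ be the mean number of points. Using $s=0$ for the fresh component, a part of mass $y$ has
$$z=\frac{F_s(x-y)}{F_s(x)},\qquad u=\frac{yF_{s-1}(x-y)}{F_s(x)},\qquad m=\frac{yF_{s-1}(x)}{F_s(x)}.$$
Let $I(y)$ be the mean change in $\Phi$ caused by revealing this component. Then
$$\begin{aligned}
s=0:&\quad I=e^{-y}(\nu y+B(y))\quad(y\le x_0),\\
s=1:&\quad F_1(x)I=A(x-y)+e^{x-y}(\nu y+B(y))-A(x),\\
s=2:&\quad F_2(x)I=B(x-y)+y\big(\nu F_1(x-y)+A(x-y)\big)+e^{x-y}B(y)-B(x).
\end{aligned} \tag{7}$$
For a fresh component with $y\ge x_0$, writing $N_y$ for a Poisson variable of mean $y$,
$$I=\nu\,\mathbb E\min(N_y,2)-(2\nu-b(x_0))\,\mathbb P(N_{x_0}\ge2). \tag{8}$$
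An identified contender has $u=m=1$ and $I=0$.

The value functions need not be smooth. We therefore use *touching minorants*: smooth functions that lie below a given function near a point and agree with it at that point.

**Lemma 3.** *Let $(\gamma_0,\gamma_1,\gamma_2)=(0.2,\,2.8,\,0.42)$ and $(\bar y_0,\bar y_1,\bar y_2)=(0.09,\,0.02,\,0.01)$.*

*(i) If $0<y\le\bar y_s$, and $y<x$ in the case of a cell, then $I$ has a touching minorant at $y$ whose second derivative is at least $-2\gamma_se^{x-y}/F_s(x)$.*

*(ii) Every part of a cell satisfies $I\le0.96\nu u+1.34\nu w\le0.96\nu m$.*

*Proof:* See Appendix C.

Part (ii) says that probing a cell is worth no more than it costs when $0.96\nu\le c$. The next lemma says that combining components in a data slot gains nothing either.

**Lemma 4.** *Take finitely many components, at most one of them fresh, and let $\Psi$ be the probability that together they contain exactly one point. Then*
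$$G:=\sum_i(I_i-m_i)+(1+\tau)\Psi\le\tau.$$

*Proof:* See Appendix D.

These lemmas identify the optimal protocol, which we call *probe-once splitting*:

- Each mini-slot enables a new fresh set.
- A successful prober receives a data slot.
- A collided set is handled by the splitting rule (2)–(3), using data slots only.
- The remaining data slots enable new fresh sets, whose collisions are handled in the same way.

The fresh masses maximize (6) and (5), with time sharing if there are ties. Appendix A converts this frame strategy into a protocol for $n$ nodes.

**Theorem 1.** *Let $M\ge7$. For all $k\ge0$ and $\rho>0$,*
$$\Delta_k^*(\rho)\ \ge\ \sup_{0<\nu\le 25/(24M)}\ \frac{1+\nu+\tau(\nu)}{2\big(\rho+\tau(\nu)+k\theta(\nu)\big)}. \tag{9}$$
*Equality holds, and probe-once splitting attains the limit, whenever*
$$r<1\qquad\text{and}\qquad k\ge\max\Big\{33r,\ \frac{6Mr^2}{1-r}\Big\}. \tag{10}$$

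**Theorem 2.** *Let $k=0$ and $0<\lambda\le1/18$. Among all mixtures of Poisson frames with throughput at least $\lambda$, the infimum of the number of transmissions per delivered packet is*
$$\max_{0<\nu\le0.15}\Big[1+\nu-\frac{1-\lambda}{\lambda}\,\tau(\nu)\Big].$$
*Splitting approaches this value.*

*Proofs:* See Appendix E.

The converse in Theorem 2 covers the usual model with Poisson arrivals. In any finite run from an empty system, a packet's arrival time and private coins determine a plan.

### B. Case Studies

Throughout this subsection, $M\ge7$ and $\tau_M=\tau(1/M)$. The proofs are in Appendix F.

*1) When to probe.* The threshold does not depend on the number of mini-slots.

**Corollary 1.** *There is a load $\rho_c(M)>0$, with $\rho_c\sim1/(2M)$ as $M\to\infty$, such that for every $k\ge1$,*
$$\Delta_k^*(\rho)=\Delta_0^*(\rho)\ \text{ for }\rho\le\rho_c,\qquad \Delta_k^*(\rho)<\Delta_0^*(\rho)\ \text{ for }\rho_c<\rho\le1+c.$$
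*For every $k\ge1$, equality also holds in (9) on an interval $(0,\rho_k]$ with $\rho_k>\rho_c$.*

*2) Many probes.* Above the threshold, a single constant describes the limiting trade-off.

**Corollary 2.** *Let $\Lambda(\rho)=(\rho+\tau_M)/(1+c+\tau_M)$. For $k\ge1$ and $\rho_c\le\rho\le1+c$,*
$$\Lambda(\rho)-\frac1k\le S_k(\rho)\le\Lambda(\rho),\qquad\text{so}\qquad \lim_{k\to\infty}\Delta_k^*(\rho)=\frac{1+1/M+\tau_M}{2(\rho+\tau_M)}.$$

*3) Strict reservation.* Call a protocol *strict* if its plans send data only after their own successful probe in the same frame. SAFC is strict.

**Corollary 3.** *Under (10), restricting the definition of $\Delta_k^*(\rho)$ to strict protocols gives a strictly larger value.*

**Remark 1.** We count time in rounds. If a mini-slot lasts a fraction $\delta$ of a data slot, ages and harvesting rates must be rescaled by $1+k\delta$, as in [1]. The optimal probes within a round do not depend on one another, so they could also use $k$ orthogonal preambles.

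## IV. Numerical Results

The following values come from the proved inequalities, with $M=7$ as in [1]. Condition (10) covers these loads:

| $k$ | 8 | 16 | 32 | 64 |
|---|---|---|---|---|
| Exact for $r$ up to | 0.24 | 0.45 | 0.57 | 0.68 |

Lemma 2 gives $0.23/49\le\tau_7\le0.3/49$, and Appendix F gives $\rho_c<0.2$. The next table compares Corollary 2 with the lower bound $1/(2r)$ for strict protocols, which spend at least $1+c$ per update.

| $\rho$ | $\lim_k\Delta_k^*(\rho)$ | $1/(2r)$ |
|---|---|---|
| 0.2 | 2.787–2.804 | 2.857 |
| 0.5 | 1.135–1.137 | 1.143 |
| 1.0 | 0.5709–0.5711 | 0.5714 |

With many probes, the gain from fallback contention is positive but small, and it is larger at lower loads. No other uncoordinated protocol can increase it.

## V. Conclusion

We determined the minimum AoI of large uncoordinated EH networks with collision detection, for $M\ge7$ and sufficiently many probes. In this range the observation of [1] holds among all such protocols: strict reservation is suboptimal. An optimal protocol lets collided probers contend in data slots, as RUC does, and admits nodes that have not probed, as AUC does, but it serves the two groups in separate slots. Heavily loaded probes, for which a second probe may pay, remain open.

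## Appendix A: Proof of Lemma 1

*Lower bound.* Fix $L$, let $\varepsilon\le1/2$, and condition on everything before a frame. For a feedback history $h$, let $p_j(h)$ be the probability that node $j$'s plan is silent along $h$ and transmits in the next slot. Along any path these numbers sum to at most $\varepsilon$.

Reveal each plan only when it first transmits. At history $h$, the nodes that are still silent start independently, with probabilities between $p_j(h)$ and $p_j(h)/(1-\varepsilon)$.

Compare this with the Poisson frame whose intensity is the sum of the nodes' distributions on nonsilent plans. There, node $j$ contributes a Poisson number of new contenders at $h$, with mean $p_j(h)$ and the same conditional distribution of plans.

Couple the two frames slot by slot. A silent node causes a mismatch with probability at most $3\varepsilon p_j(h)$. A node that has started causes one with total probability at most $\varepsilon$. If $N$ nodes transmit in the real frame, the coupling therefore fails with probability at most $4\varepsilon\,\mathbb EN$.

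Silence the Poisson frame from the first history with $\sum_jp_j(h)>\varepsilon^{-1/4}$ onward. The sum of $\sum_jp_j(h)$ along the real path has mean at most $(1+\varepsilon)\mathbb EN$. Hence the real frame reaches such a history with probability at most $2\varepsilon^{1/4}\mathbb EN$. The energy of the modified Poisson frame has second moment $O(\varepsilon^{-1/2})$.

Now average over the past and over the first $J$ frames. The real mean energy per frame is at most $\rho L$, so $\mathbb EN\le M\rho L$. By Cauchy–Schwarz, the resulting Poisson mixture uses at most $\rho+O(\varepsilon^{1/4})$ energy per round. It loses at most $O(\varepsilon^{1/4})$ deliveries per round. The real protocol therefore delivers on average at most $L(S_k(\rho)+o_\varepsilon(1))$ distinct nodes per frame, uniformly in $n$ and $J$.

If a node is delivered in $d$ of the $J$ frames, the other frames form at most $d+1$ runs. Its ages then sum to at least $L^2(J-d)^2/(2(d+1))$. This expression is convex and decreasing in $d\in[0,J]$. Jensen's inequality, followed by $J\to\infty$, $n\to\infty$ and $\varepsilon\to0$, proves the lower bound.

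*Upper bound.* Choose a finite mixture of Poisson frames with $d$ mean deliveries and mean energy $\mathcal E<\rho L$, where $d/L$ is close to $S_k(\rho)$. Concatenation provides such a mixture for every large $L$. By adding silent contenders, give all its frames the same total mass $\mu$.

Fix a small $\beta>0$ and a large integer $g$. Divide the nodes into $\lfloor n/g\rfloor$ groups of size $g$ or $g+1$. The groups take turns, each turn lasting $J=\lfloor(1-\beta)g/d\rfloor$ frames.

Suppose $g'$ members are still undelivered in the current turn. If $g'\ge\beta g/2$, each joins the next frame with probability $\mu/g'$ and draws a plan from the normalized intensity. Otherwise all stay silent. For large $g$, the joining probability is at most $\varepsilon$.

As $g\to\infty$, each frame's deliveries and energy converge in mean to their Poisson values, uniformly in $g'\ge\beta g/2$. Apply the law of large numbers for bounded martingale differences, and use symmetry within a group. Each member is delivered in its turn with probability $p\to1-\beta$ and spends mean energy tending to $(1-\beta)\mathcal E/d$.

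A full rotation lasts $C=\lfloor n/g\rfloor JL$ rounds. For large $g$ and $n$, a node's mean harvest in that time is close to $(1-\beta)\rho L/d$, which exceeds its mean expenditure.

Let a group skip its turn whenever a member cannot afford the worst case. Each battery dominates a random walk with positive drift and bounded steps. The index of the last skipped turn thus has an exponential tail, and skipping does not affect $\bar\Delta$.

Without skips, the number of rotations between deliveries is geometric. Hence $\bar\Delta\le C(2-p)/(2p)+O(JL)$. Letting $n\to\infty$, $g\to\infty$ and $\beta\to0$ gives $\bar\Delta/n\le L/(2d)+o(1)$. ∎

## Appendix B: Proof of Lemma 2

*Existence.* Parametrize a test by the fraction $y/x$. The normalized finite-horizon values are then continuous on $[0,x_0]$.

A rule that uses $T$ slots on a cell with $N$ points earns at most $(R-1)N-\tau T$. Every rule of nonnegative value therefore satisfies
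$$\tau\,\mathbb ET\le(R-1)\,\mathbb EN. \tag{11}$$
Truncating it after $h$ slots loses at most $(R-1)\mathbb E[N;T>h]$, which tends to zero uniformly in $x$. So the finite-horizon values converge uniformly, and their limits are continuous and satisfy (2)–(3).

The stationary rule that always chooses a maximizer has $\mathbb ET<\infty$, because the values are bounded and every slot costs $\tau$. It is therefore optimal.

*Upper bounds.* Put $\sigma=\sqrt{2\tau}-\tau/2$, so that $0.66\nu\le\sigma<2\nu$. Assign the value $\nu$ to every 1-cell and $2\nu-\sigma$ to every 2-cell. Condition on the current cell having $j$ points, and test a fraction $p$, so that $m=jp$.

In a 2-cell, $u=m(1-p)^{j-1}\le m/(1+m/2)$. The mean reward plus change in assigned value is
$$(1+\tau+\sigma)u-m-\tau\le2\big(\sqrt{1+\tau+\sigma}-1\big)^2-\tau=0.$$
In a 1-cell it is $(1+\tau)u+(\nu-\sigma)w-m-\tau\le0$, since $m\ge u+2w$. This proves the upper bounds in (4), *even conditionally on the initial number of points*.

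*Lower bound for $a$.* Cut the cell into $J$ parts of mass $y=x/J$. Test them in order and stop after the first nonidle slot. This takes at most $(J+1)/2$ slots on average.

The last slot succeeds with probability $y/F_1(y)\ge1-y/2$ and has $y/F_1(y)+y$ transmitters on average. Hence
$$a(x)\ge\nu-\frac{\tau(J-1)}2-\frac{(R+1)x}{2J}.$$
Taking $J=\lceil\sqrt{(R+1)x/\tau}\,\rceil$ gives $a(x)\ge\nu-\sqrt{(R+1)x\tau}\ge\nu(1-0.81\sqrt x)$.

*Lower bound for $b$.* Define $\kappa_s=F_{s-2}F_s/F_{s-1}^2$. On $(0,x_0]$,
$$\kappa_0=1,\qquad\kappa_1=1-e^{-x}\le0.1813,\qquad \kappa_2=\frac12+\frac{\sinh x-x}{2(\cosh x-1)}\le\frac12+\frac x6\le\frac8{15}. \tag{12}$$
Since $F_1(x-y)\ge F_1(x)-ye^x$, a test in a 2-cell has $u\ge m(1-\frac8{15}m)$.

Put $R'=R+\nu(1-0.81\sqrt x)\le1.307$. Repeatedly test a part with $m=m_0:=\sqrt{15\tau/(8R')}$. Stop after a collision, and continue optimally after a success. Including that continuation, each test earns at least
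$$m_0\Big(R'-1-2\sqrt{8R'\tau/15}\Big)\ge m_0\,\nu(1.08-0.81\sqrt x)>0.$$
Each test is nonidle with probability at most $m_0$, so on average there are at least $1/m_0$ tests. This proves (4).

*The fixed point.* A *data cycle* enables a fresh set of mass $y\le x_0$ in a data slot and applies a splitting rule after a collision. Let $D,W,T$ be its mean numbers of deliveries, collided data transmissions, and data slots. Equation (5) says that
$$\sup_{\text{cycles}}\big[\nu D-W-\tau(T-D)\big]=0. \tag{13}$$
The supremum is convex and finite, hence continuous, in $(\nu,\tau)$ for $\tau>0$. It is nondecreasing in $\nu$. It is strictly decreasing in $\tau$, because the first slot fails with probability at least $0.8$.

At $\tau=0.23\nu^2$, the right side of (5) is at least $(R-1)^2/(4R)\ge\tau$. At $\tau=0.3\nu^2$, the bound $b\le2\nu$ shows that it is at most
$$\max_y\Big[\frac{(1+\tau)y}{1+y}-(1-\nu)y\Big]=\big(\sqrt{1+\tau}-\sqrt{1-\nu}\big)^2\le(0.543\nu)^2<\tau.$$
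The claims about $\tau(\nu)$ follow. ∎

## Appendix C: Proof of Lemma 3

*Step 1: rewards given the population.* Fix the stationary optimal rule for an $s$-cell of mass $x$. Let $v_j$ be its mean net reward given exactly $j$ points. We claim that
$$-j^2-0.2\le v_j\le\nu\quad(s=1),\qquad -j(j-1)\le v_j\le1.34\nu\quad(s=2). \tag{14}$$
The upper bounds were proved in Appendix B.

An optimal test in a 2-cell uses a fraction $p\le1/2$. Otherwise $m\ge1$ and $u\le2m/3$, so its value would be at most $2R/3-1+1.34\nu<0$.

Call a run of idle slots, together with the following nonidle slot, a *scan*. Its mean length decreases with the number of points. By (11), its mean slot charge, given any $j\ge s$ points, is at most
$$\frac{(R-1)\,\mathbb EN}{\mathbb P(N=s)}\le0.157\,s\,e^{x_0}\le0.2s.$$

Define the loss as the slot charges plus the collided transmissions. By induction on the number of scans counted, we show that the mean loss is at most $j^2+0.2$ in a 1-cell and $j(j-1)$ in a 2-cell.

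A collision of $i$ points costs at most $i+i(i-1)=i^2$, including what follows. This proves the bound for a 1-cell.

In a 2-cell, $p\le1/2$ implies that the scan ends with all $j$ points colliding with probability at most $1/(2^j-1)$. Any other ending leads to a further loss of at most $(j-1)^2+0.2$, or at most $0.2$ if $j=2$. For $j=2$, the total is at most $0.6+4/3<2$. For $j\ge3$, it is at most
$$0.6+(j-1)^2+\frac{2j-1}{2^j-1}<j(j-1).$$
This proves (14).

*Step 2: touching minorants.* Apply the same rule, with the same fractions, to a cell of mass $t$. Its value multiplied by $F_s(t)$ is the entire function $\sum_{j\ge s}v_jt^j/j!$. This is a touching minorant at $x$, denoted $\tilde A$ or $\tilde B$. At $t=x$, (14) gives
$$\tilde A'\le\nu e^x,\qquad\tilde A''\ge-(4.2+5x+x^2)e^x\ge-5.24e^x,\qquad\tilde B'\le1.34\nu F_1(x).$$
For $\tilde B''$, eliminate $v_3$ through the identity
$$\tilde B''=\frac{6B(x)}{x^2}-2v_2+\sum_{j\ge4}\big(j(j-1)-6\big)v_j\frac{x^{j-2}}{j!}.$$
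The first term is at least $3b(x)$. By (14), the sum is at least
$$-\sum_{j\ge4}\frac{j(j-1)-6}{(j-2)!}\,x^{j-2}=-x^2\Big(3+\tfrac73x+x^2+\cdots\Big)\ge-3.6x^2.$$
Using (4), we obtain
$$\tilde B''\ge\nu(0.56-2.43\sqrt x)-3.6x^2\ge-0.527\nu-0.144. \tag{15}$$

For the minorant at $y$, put $Q(y)=\tilde B''-2\tilde B'+\tilde B$. Then
$$Q(y)\ge\nu\big(0.56-2.43\sqrt y-2.68F_1(y)\big)-3.6y^2.$$
This is at least $-0.1$ for $y\le0.09$, at least $-0.002$ for $y\le0.02$, and at least $0.29\nu-0.0004$ for $y\le0.01$.

*Step 3: proof of (i).* In (7), the value functions at $y$ and $x-y$ have nonnegative coefficients. Replace them by their touching minorants and differentiate twice. The resulting values of $F_s(x)I''$ are
$$\begin{aligned}
s=0:&\quad e^{x-y}\big[(y-2)\nu+Q(y)\big],\\
s=1:&\quad e^{x-y}\big[(y-2)\nu+Q(y)\big]+\tilde A''(x-y),\\
s=2:&\quad e^{x-y}\big[(y-2)\nu+Q(y)\big]+\big(\tilde B''-2\tilde A'+y\tilde A''\big)(x-y).
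\end{aligned}$$
After division by $e^{x-y}$, these are at least $-0.4$, $-5.6$, and $-(4.237\nu+0.197)\ge-0.84$, respectively.

*Step 4: proof of (ii).* For a single component, define
$$\Gamma=I+(1+\tau)u-m.$$
For a cell, (2)–(3) give $\Gamma\le\tau$. Also $u''=(y-2)e^{x-y}/F_s(x)$.

Regard $\Gamma$ as a function of $m$. Put $K=0.768$ and $m_*=\sqrt{\tau/K}\le0.094$. For $m\le m_*$ we have $y\le mx/s\le\bar y_s$. By (i) and (12), $\Gamma$ has touching minorants with second derivative at least
$$-2\kappa_s(x)(1+\tau+\gamma_s)\ge-2(0.761)>-2K.$$
Consequently, $\Gamma+Km^2$ minus any affine function has no interior local maximum. Thus $\Gamma+Km^2$ is convex on $[0,m_*]$. It vanishes at $0$ and is at most $2\tau$ at $m_*$, so
$$\Gamma\le2\sqrt{\tau K}\,m\le0.96\nu m\qquad(0\le m\le m_*).$$

Since $m-u=O(y^2)$, this gives $I\le0.96\nu m+O(y^2)$. Letting $y\downarrow0$ in (7), we find for the lower left Dini derivatives
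$$D_-A(x)\ge0.04\nu e^x,\qquad D_-B(x)\ge0.04\nu F_1(x)+A(x). \tag{16}$$
These bounds can be integrated because $A$ and $B$ are continuous. In particular, $A$ is increasing, and
$$A(x)-A(x-y)\ge0.04\nu ye^{x-y},\qquad B(x)-B(x-y)\ge y\big(0.04\nu F_1(x-y)+A(x-y)\big).$$
Substitute these and $B(y)\le1.34\nu F_2(y)$ into (7). The result is $I\le0.96\nu u+1.34\nu w$. Finally, $m\ge u+2w$. ∎

## Appendix D: Proof of Lemma 4

Every component satisfies $I\le\nu(u+2w)$, by Lemma 3(ii), (4) and (8). Hence
$$\Gamma\le0.157u-1.7w. \tag{17}$$

A single component has $G=\Gamma\le\tau$. For cells this follows from (2)–(3), and for fresh mass at most $x_0$ it follows from (5). An identified contender has $\Gamma=\tau$. A fresh component of mass greater than $x_0$ has $w\ge0.1u$, so $\Gamma<0$.

Now maximize $G$ over the enabled masses and over the choice of identified contenders. The maximum exists, since $G$ is continuous and tends to $-\infty$ as the fresh mass grows. Choose a maximizer with the fewest active components, and suppose that it has at least two.

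*All active components are small.* Let $z_{-i},u_{-i}$ refer to the union of the components other than $i$. Removing $i$ strictly lowers $G$, so
$$\Gamma_i>(1+\tau)\big[u_i(1-z_{-i})+(1-z_i)u_{-i}\big].$$
Together with (17), this gives
$$u_i>0,\qquad w_i\le0.093u_i,\qquad(1-z_{-i})+u_{-i}<0.157.$$
In particular, every $z_i$ is positive. Thus no identified contender is active and no cell is fully enabled.

Put $t_i=u_i/z_i$ and $t_{-i}=\sum_{j\ne i}t_j=u_{-i}/z_{-i}$. Since $u_{-i}\le1-z_{-i}$,
$$t_{-i}\le\frac{0.0785}{0.9215}<0.086,\qquad \frac1{z_{-i}}\le\prod_{j\ne i}(1+1.093t_j)<1.1. \tag{18}$$
For a component of type $s$, write $\chi_i=F_{s-1}(x_i-y_i)/F_s(x_i-y_i)$, so that $t_i=y_i\chi_i$. We have $\chi_i=1$ for fresh mass and $\chi_i\ge s/x_0$ for cells. Hence $y_i\le\bar y_s$, and Lemma 3(i) applies to every active component.

*Two small components cannot form a maximum.* Choose two active components, numbered so that component 1 is part of a cell. Replace $I_1,I_2$ by touching minorants. The resulting smooth function $\tilde G(y_1,y_2)$ still has a local maximum at the chosen point.

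In the rest of this appendix, $\kappa_i$ denotes the function (12) for the type of component $i$, evaluated at $x_i-y_i$. Direct differentiation gives
$$z'=-\chi z,\qquad z''=\kappa\chi^2z=\frac{e^{x-y}}{F_s(x)},\qquad u'=\chi z(1-\kappa t),\qquad u''=(y-2)\kappa\chi^2z.$$
Let $Z=\prod_iz_i$, so that $\Psi=Z\sum_it_i$. Define
$$h_{ij}=-\frac{\partial_i\partial_j\tilde G}{(1+\tau)Z\chi_i\chi_j}\qquad(i,j\in\{1,2\}).$$
This matrix must be positive semidefinite. Lemma 3(i) and (18) give
$$h_{ii}\le\kappa_i\big(2-y_i-t_{-i}+2.2\gamma_{s_i}\big),\qquad h_{12}=2-\kappa_1t_1-\kappa_2t_2-\sum_{j\ge3}t_j,$$
where $s_i$ is the type of component $i$.

Put $U=2-t_{-1}\ge1.914$. For the two cell types,
$$\tfrac8{15}\Big(1+\frac{2.2\cdot0.42}{1.914}\Big)<0.8,\qquad 0.1813\Big(1+\frac{2.2\cdot2.8}{1.914}\Big)<0.8.$$
Therefore $h_{11}\le0.8U$. Also $h_{12}\ge U-\frac8{15}t_1$.

If component 2 is fresh, then $y_2=t_2$ and $h_{22}\le U-t_1+0.44$. If it is part of a cell, then $h_{22}\le1.6$, and the same bound holds. It follows that
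$$h_{12}^2-h_{11}h_{22}\ge U\Big(0.2U-0.352-\tfrac4{15}t_1\Big)\ge U(0.3828-0.352-0.023)>0.$$
This contradicts positive semidefiniteness. The maximizer therefore has at most one active component, and $G\le\tau$. ∎

## Appendix E: Proofs of Theorems 1 and 2

Put $\hat\nu=25/(24M)$, which is below $0.15$ for $M\ge7$. We take $\nu\le\hat\nu$ when $k\ge1$, and $\nu\le0.15$ when $k=0$.

*Converse.* Run any Poisson frame with the genie, and condition on the genie's information before each slot.

In a data slot that enables no previously delivered contender, the mean of
$$(\text{change in }\Phi)+R\cdot(\text{new deliveries})-(\text{energy})$$
equals $G$, because a delivery replaces potential $\nu$ by reward $R$. By Lemma 4, this mean is at most $\tau$. If a delivered contender is enabled, no new delivery is possible, and the mean is at most $\sum_i(I_i-m_i)\le0$.

In a mini-slot, the same mean is $\sum_i(I_i-cm_i)$. Since $c\ge0.96\nu$, Lemma 3(ii) shows that only the fresh component can contribute positively. If its mass is at most $x_0$, it contributes at most $\theta$. Otherwise, (4) and (8) bound its contribution by
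$$\nu\big[0.04y-\mathbb E(N_y-2)^+-0.0115\big].$$
The derivative of the bracket is $0.04-\mathbb P(N_y\ge2)$, which changes sign between $0.30$ and $0.32$. Since $\mathbb E(N_{0.3}-2)^+>0.0038$, the bracket is at most $0.0128-0.0038-0.0115<0$.

The potential starts at zero and is nonnegative. Summing over the frame gives
$$R\,S_k(\rho)\le\rho+\tau+k\theta. \tag{19}$$
With Lemma 1, this proves (9). With $k=0$, it proves the converse in Theorem 2.

*Optimal cycles.* A *probe cycle* enables a fresh set of mass $y\le x_0$ in a mini-slot. It then uses one data slot after a success, or a splitting rule after a collision.

Describe a probe cycle by $(y,D,W,T)$, with the notation of Appendix B, and a data cycle by $(y',D',W',T')$. Their energies are $\mathcal E=cy+D+W$ and $\mathcal E'=D'+W'$. Always $D\le y$ and $D'\le y'$.

Take the closed convex hull of each set of vectors. Call a vector *optimal for $\nu$* if it maximizes the net reward, that is, if
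$$RD-\mathcal E-\tau T=\theta\qquad\text{or}\qquad RD'-\mathcal E'-\tau T'=0, \tag{20}$$
respectively. Nearly optimal vectors are bounded, locally uniformly in $\nu>0$. The optimal sets are therefore nonempty, compact and convex, and their graphs in $\nu$ are closed.

For an optimal pair, put
$$\phi=\frac{(1-kT)^+}{T'},\qquad\tilde\rho=k\mathcal E+\phi\,\mathcal E'.$$
We claim that **if $kT\le1$, then (19) is an equality at $\rho=\tilde\rho$.**

To prove this, approximate the two vectors by finite mixtures of finite-horizon cycles. Start the two kinds of cycle on disjoint fresh sets, at rates slightly below $k$ and $\phi$ per round. Serve their data slots in order of request. The cycles are independent, and the data queue has load below one. By the law of large numbers, all but $o(L)$ cycles finish within the frame. Continuity of $S_k$ and (20) now give
$$S_k(\tilde\rho)\ge kD+\phi D'=\frac{\tilde\rho+\tau+k\theta}{R}.$$

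Over a compact interval of $\nu$, the graph of optimal pairs is compact and has connected fibers, so it is connected. The values of $\tilde\rho$, and those of $D'/T'$, therefore form intervals.

Both intervals extend down to zero. For $\nu\le c$, the bracket in (6) is negative for $y>0$, so the optimal probe vector is zero. Data cycles satisfy $T'\ge1$ and $W'\ge y'(1-e^{-y'})\ge0.9D'^2$, and the outer inequality survives mixing. Optimality gives $W'\le\nu D'$. Thus
$$D'\le\nu/0.9,\qquad\mathcal E'\le(1+\nu)\nu/0.9. \tag{21}$$

To locate the other ends of the intervals, combine (4) and (16):
$$D_-\big[e^{-y}(\nu y+B(y))\big]\ge\nu\Big[1-\frac{y^2}2-(0.96+0.81\sqrt y)\,y\Big]. \tag{22}$$

*Completion of Theorem 1.* For $c<\nu\le\hat\nu$, put $\zeta=1-c/\nu\le0.04$. By (22), the bracket in (6) is strictly increasing on $[0,0.8\zeta]$. Nearly optimal mixtures concentrate near its maximizers, and each probe cycle has $D\ge ye^{-y}$. Every optimal probe vector therefore satisfies
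$$D\ge0.8\zeta e^{-0.032}\ge0.77\zeta.$$
At $\nu=\hat\nu$, this gives $\tilde\rho\ge k(1+c)D\ge(1+c)k/33$. Under (10), some optimal pair thus has $\tilde\rho=\rho$.

It remains to check that this pair has $kT\le1$. This is immediate if $\nu\le c$. Otherwise, $\theta\ge0$ gives $\tau(T-D)\le\nu D-cy\le\nu\zeta D$. Hence
$$T-D\le\frac{\zeta D}{0.23\nu}\le\frac{MD^2}{0.23\cdot0.77}\le6MD^2.$$
Since $kD\le r$, condition (10) yields $kT\le r+6Mr^2/k\le1$. ∎

*Completion of Theorem 2.* Take $\nu=0.15$. By (22) and $(1-y)e^{-y}\ge1-2y$, the bracket in (5) is strictly increasing on $[0,0.068]$. Optimal data vectors therefore satisfy $W'\ge(1-e^{-0.068})D'\ge0.065D'$. By (13),
$$\frac{T'-D'}{D'}\le\frac{0.15-0.065}{0.23\cdot0.15^2}<16.5.$$
So every throughput in $(0,1/17.5]$ equals $D'/T'$ for some optimal data vector. By (20), that vector uses $1+\nu-\tau(T'-D')/D'$ transmissions per delivery. Approximating throughputs slightly above $\lambda$ matches the converse. ∎

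## Appendix F: Proofs of the Corollaries

*Corollary 1.* Let $\rho_c$ be the largest value of $\mathcal E'/T'$ among data vectors optimal for $\nu=c$. By (21), $\rho_c<0.2$.

Every $\rho\le\rho_c$ equals $\tilde\rho$ for some $\nu\le c$, where the probe vector is zero. Thus (19) is tight and $S_k(\rho)=S_0(\rho)$. Taking $\nu=c$ also shows that $S_k\le\Lambda$, with equality at $\rho_c$.

We next show that $S_0<\Lambda$ beyond $\rho_c$. Suppose equality held at some $\rho_1>\rho_c$. For $\nu>c$, the line (19) with $k=0$ has a smaller slope than $\Lambda$. By concavity, it can touch $S_0$ only at loads of at least $\rho_1$. Letting $\nu\downarrow c$ and using the closed graph contradicts the definition of $\rho_c$.

Now let $\rho_c<\rho\le1+c$, and let $\alpha$ be the left derivative of $S_0$ at $\rho$. It is at most the slope of $\Lambda$, and $\Lambda(1+c)=1$. Hence
$$S_0(\rho)+\alpha(1+c-\rho)<1.$$
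Probe a fresh set of small mass $\beta$ in each round, serve its successes, and use a probe-free strategy in the other data slots. This gives
$$S_k(\rho)\ge S_0(\rho)+\beta\big[1-S_0(\rho)-\alpha(1+c-\rho)\big]+o(\beta)>S_0(\rho).$$

For fixed $k\ge1$ and all $\nu$ slightly above $c$, the closed graph gives $kT\le1$. Then (19) is tight at $\tilde\rho$, and comparing slopes gives $\tilde\rho\ge\rho_c$. Equality is impossible, because $\theta>0$ while $S_k(\rho_c)=S_0(\rho_c)\le(\rho_c+\tau)/R$. Connectedness now gives the interval $(0,\rho_k]$.

Finally, as $\nu\to0$, the maximizers in (5) are $O(\nu)$, and there the bracket is $\nu y-y^2+O(\nu^3)$. Hence $y'\sim\nu/2$ and $\tau\sim\nu^2/4$. Equation (13) and $W'\ge y'(1-e^{-y'})$ then give $T'\to1$ and $\mathcal E'\sim\nu/2$. Thus $\rho_c\sim1/(2M)$. ∎

*Corollary 2.* The upper bound is (19) at $\nu=c$. Probing mass $1/k$ in every mini-slot and serving only the successes gives $S_k(1+c)\ge e^{-1/k}\ge1-1/k$. Concavity between $\rho_c$ and $1+c$ gives the lower bound. ∎

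*Corollary 3.* The coupling in Appendix A preserves strictness. In a strict Poisson frame, only identified contenders send data. A data slot then contributes $\tau$ in the converse if it makes a new delivery, and at most zero otherwise. Its throughput $S$ therefore satisfies $(1+\nu)S\le\rho+k\theta$.

Choose $\nu$ for which (19) is tight. Subtracting gives
$$S_k(\rho)-S\ge\frac{\tau\,(1-S_k(\rho))}{1+\nu}>0,$$
because $r<1$ implies $S_k(\rho)\le\Lambda(\rho)<1$. The lower-bound argument of Appendix A turns this gap into the claimed gap in AoI. ∎
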